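# NONLINEAR LEAST SQUARES — BOUNDEDNESS OF THE LEVENBERG PARAMETER IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne's convergence theorem for the Levenberg algorithm assumes that the damping parameter γ stays bounded, and his algorithm monitors this by comparing γ with a threshold. We show that no computable test settles the question. We consider the unscaled algorithm, run indefinitely in exact arithmetic, with rational constants satisfying DECR² < 1 − 2σ, as the recommended constants do. We construct a single polynomial least squares problem in 13 variables for which boundedness of γ, as a property of the rational starting point, is $\Sigma^0_2$-complete. Each hard instance persists on an open set of starting points. On that set either every run converges to a global minimiser, or every run tends to infinity with γ unbounded. No computable function of the starting point bounds γ on the convergent runs. Whereas quadratic residuals admit an explicit bound, we also give a cubic example in which γ is unbounded for almost every start in an open set.

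## 1. Introduction

Let $f:\mathbb R^p\to\mathbb R^n$, $p<n$, be smooth, with Jacobian $A$, and let $F=\|f\|^2$. The correction $h(\gamma)$ of Levenberg [7] and Marquardt [8] at the point $x$ minimises

$$\|r\|^2=\|f(x)+A(x)h\|^2+\gamma^2\|h\|^2 .\tag{1.1}$$

Osborne [11] accepts this correction if

$$\psi(x,\gamma)=\frac{F(x)-F(x+h)}{2\,(F(x)-\|r\|^2)}\ \ge\ \sigma ,\tag{1.2}$$

and adjusts γ by two fixed factors, EXPND and DECR. He proves that limit points are stationary when the accepted values $\gamma_i$ are bounded, and that unbounded $\gamma_i$ require an unbounded Hessian. For polynomial $f$ the remaining case can therefore arise only on an unbounded run. He calls this exception "explicitly testable", and his algorithm exits when $\gamma_i$ exceeds a constant GMAX.

It is natural to try to complete this theory, either by excluding the exception for polynomial problems or by computing a value of GMAX that no convergent run exceeds. We show that neither is possible. The reason is that the algorithm, applied to a suitable polynomial problem, carries out an arbitrary computation, with (1.2) as its branching instruction.

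*Remark (i)*

Osborne allows a scaling matrix in the damping term. We take it to be the identity. The column scaling used in his FORTRAN code is not covered.

*Remark (ii)*

Like the convergence theorems in [11], our results concern the run in exact arithmetic with the exit tests removed.

Later analyses of related algorithms bound the damping under Lipschitz hypotheses; see, for example, [1, 9]. Undecidability results are familiar for dynamical systems that can be designed freely, such as piecewise affine maps [2], and have recently been obtained for polynomial vector fields [6] and polynomial maps [13]. We borrow two ideas from this subject: the use of counter machines [10], and the correction of errors during an analytic simulation [5].

Closer to numerical optimisation, the set of convergent starts for Newton's method can be undecidable in the real number model [3], which reflects the fractal geometry of that set. Online gradient descent can simulate space bounded computation when supplied with a suitable sequence of losses [4]. Here the iteration is prescribed, the objective is one polynomial, and every step must reduce it. We know of no earlier proof of undecidability, in Turing's sense, for the Levenberg algorithm.

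## 2. The algorithm

We first state the algorithm, then treat residuals of degrees two and three, and finally give the main theorem. Write $D=\text{DECR}\in(0,1)$ and $E=\text{EXPND}>1$, and assume $0<\sigma<\frac12$.

*Algorithm*

(i) Choose $x_1$. Put $i=1$ and $\gamma=1$.

(ii) If $x_i$ is stationary, stop. Otherwise find the least integer $l\ge0$ with $\psi(x_i,E^l\gamma)\ge\sigma$.

(iii) Put $\gamma_i=E^l\gamma$ and $x_{i+1}=x_i+h(\gamma_i)$.

(iv) Put $\gamma=D\gamma_i$ if $l=0$, and $\gamma=\gamma_i$ otherwise. Increase $i$ and return to (ii).

The integer $l$ exists by [11, Theorem 2.2]. A run that stops is counted as having bounded $\gamma_i$. The normal equations $A^T(f+Ah)=-\gamma^2h$ give

$$\Pi:=F-\|r\|^2=\|Ah\|^2+\gamma^2\|h\|^2=-\tfrac12\nabla F\,h\ \ge\ \frac{\|A^Tf\|^2}{\|A\|^2+\gamma^2}.\tag{2.1}$$

By (1.2), the values $\Pi_i$ at the accepted steps are summable.

The following estimate is standard (compare [9]). It applies to all residuals of degree at most two.

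LEMMA 2.1. *If $A$ has Lipschitz constant β on $\mathbb R^p$, then $\gamma_i\le\max\{1,\,E(2\beta\|f(x_1)\|)^{1/2}\}$ for all $i$.*

PROOF. We have $\|f(x+h)\|\le\|f+Ah\|+\frac12\beta\|h\|^2$, and both $\|f+Ah\|$ and $\gamma\|h\|$ are at most $\|f\|$. If $\gamma^2\ge2\beta\|f\|$, it follows that

$$F(x+h)\le\|f+Ah\|^2+\Big(\beta\|f\|+\frac{\beta^2\|f\|^2}{4\gamma^2}\Big)\|h\|^2\le\|r\|^2,$$

so that $\psi\ge\frac12$. Since $\|f(x_i)\|$ decreases, only values below $(2\beta\|f(x_1)\|)^{1/2}$ are ever multiplied by $E$. ∎

THEOREM 2.1. *Let*

$$f(X,y,z)=\big(1+Xz^2,\ 2(Xy^2-1),\ y,\ 0\big).$$

*For almost every $x_1$ in the nonempty open set $\{F<4\}$, the sequence $\{\gamma_i\}$ is unbounded.*

PROOF. The set contains $(1,1,0)$. On $\{F\le F(x_1)\}$ the product $Xy^2$ has a positive lower bound and $|y|<2$. Hence $X$ has a positive lower bound and $z$ is bounded. There is no stationary point in this set: $F_z=0$ gives $z=0$, then $F_X=0$ gives $Xy^2=1$, and then $F_y=2y\ne0$.

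Suppose that $\{\gamma_i\}$ is bounded. Since $\Pi_i\to0$, (2.1) excludes finite limit points, so $X_i\to\infty$. Let $\alpha_i$ be the first component of $f+Ah$ at step $i$. The normal equation for $z$ reads

$$z_{i+1}=z_i\,(1-2X_i\alpha_i/\gamma_i^2).\tag{2.2}$$

As $\alpha_i\ge1-\Pi_i^{1/2}$, we eventually have $|z_{i+1}|\ge2|z_i|$. Therefore $z_i=0$ for some $i$.

There are only countably many possible finite lists $\gamma_1,\dots,\gamma_{i-1}$. For each list, $z_i$ is a real analytic function of $x_1\in\mathbb R^3$. The origin is fixed by every step, and there each factor in parentheses in (2.2) equals 1. Thus this function is not identically zero, and its zero set is null. ∎

Let $W_0,W_1,\dots$ be the standard list of recursively enumerable sets. A set is $\Sigma^0_2$ if membership can be written as $\exists m\,\forall i$ followed by a decidable condition. The set $\{e:W_e\text{ is finite}\}$ is $\Sigma_2^0$-complete. In particular, it cannot be decided even with an oracle for the halting problem [12].

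THEOREM 2.2. *Let $\sigma,D,E$ be rational, with $D^2<1-2\sigma$. There are a polynomial map $f:\mathbb R^{13}\to\mathbb R^n$ with rational coefficients, a computable sequence of points $x^e\in\mathbb Q^{13}$, and open sets $U_e\ni x^e$ with the following properties. All runs starting in $U_e$ have the same sequence $\{\gamma_i\}$, and*

(i) *if $W_e$ is finite, each of these runs converges to a zero of $f$, and $\gamma_i\to0$;*

(ii) *if $W_e$ is infinite, each of these runs has $\|x_i\|\to\infty$, and both $\gamma_i$ and $\|\nabla F(x_i)\|$ are unbounded.*

The values $\sigma=10^{-4}$, $D=0.5$, $E=1.5$ recommended in [11] satisfy the hypothesis. The proof occupies section 3.

COROLLARY 2.1. *For the constants and the problem of Theorem 2.2:*

(i) *the set of $x_1\in\mathbb Q^{13}$ for which $\{\gamma_i\}$ is bounded is $\Sigma^0_2$-complete;*

(ii) *for every computable $\Phi:\mathbb Q^{13}\to\mathbb Q$ there is an $e$ such that every run from $U_e$ converges to a global minimiser with $\gamma_i\to0$, although $\sup_i\gamma_i>\Phi(x^e)$.*

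PROOF. A run from a rational point is rational and computable, so boundedness is a $\Sigma^0_2$ condition. The map $e\mapsto x^e$ gives completeness. If (ii) failed, $W_e$ would be infinite exactly when some $\gamma_i$ in the run from $x^e$ exceeded $\Phi(x^e)$. An oracle for the halting problem decides that condition, which is a contradiction. ∎

## 3. The construction

There are four stages. We write a program for the algorithm to execute, encode it in a polynomial $f$, estimate one step, and follow the whole run.

Each instruction will take two iterations. In the first, the number of rejected trials reveals whether a counter is zero. In the second, the counters are updated. Since $\gamma\|h\|\le\|f\|$, the steps must be very short when γ is large. One variable $X$ therefore acts as a magnification, and the program increases it, while γ is small, before each rise of γ.

### The program

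Fix rationals $\theta_0,\theta_1$ and an integer $\nu\ge1$ such that

$$D<\theta_0<\theta_1<(1-2\sigma)^{1/2},\qquad DE^\nu>1 .$$

Put $\lambda_0=D^2$ and $\lambda_1=DE^\nu$.

A *program* has finitely many instructions $q=1,2,\dots$ and a vector of counters $c\in\mathbb Z^8$. Instruction $q$ inspects one counter, written $c^{(q)}$. The *outcome* is $b=0$ if that counter is zero, and $b=1$ otherwise. The instruction then adds a vector $v(q,b)\in\mathbb Z^8$ to $c$ and passes control to an instruction $q^+(q,b)$. Some instructions are *marked*.

Number the executed instructions $j=j_0,j_0+1,\dots$. Let $q_j,c_j,b_j$ be the instruction, the counters before its execution, and its outcome. Define

$$\Gamma_{j_0}=1,\qquad \Gamma_{j+1}=\lambda_{b_j}\Gamma_j,\qquad H_j=\Gamma_j\theta_0^{-2j}.$$

Let $\mu_j$ be $j_0$ plus the number of marked instructions executed before time $j$. Thus $j_0\le\mu_j\le j$.

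LEMMA 3.1. *There are a program and integers $J,C_0\ge2$ with the following property. Given $e$ and an integer $\tau_0>e$, one can compute an initial configuration at time $j_0=J\tau_0$ for which*

(i) $\|c_j\|\le C_0\,j$ *and* $H_j\le C_0^{\mu_j}$ *for all $j$;*

(ii) $H_j\le C_0$ *whenever $q_j$ is marked;*

(iii) *if $W_e$ is finite, then $\mu_j$ is bounded and $H_j\to0$;*

(iv) *if $W_e$ is infinite, then $\Gamma_j$ is unbounded and $\mu_j\ge j/C_0$ infinitely often.*

PROOF. Two counters suffice to simulate any counter machine step by step when the input is encoded as $2^e$ [10]. A third suffices to compute $2^e$ from $e$. Hence there is a three-counter machine which, on input $e$, runs forever and gives a signal once for each element of $W_e$.

Add two counters held at 0 and 1. Inspecting them gives padding instructions with prescribed outcomes. A *group* is one instruction followed by $J-1$ padding instructions. It is *quiet* if the padding outcomes are all 0, and *loud* if they are all 1. Since $\lambda_0<\theta_0^2$ and $\lambda_1>1$, we can choose $J$ so that a quiet group multiplies $H$ by at most $\frac12$ and a loud group multiplies Γ by at least 2.

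Choose an integer $B$ such that $\theta_0^{-2J}\le2^B$, and such that $\log_2H$ and $\log_2\Gamma$ vary by at most $B$ over any group. At the start of group τ, that is, at time $J\tau$, we then have

$$H\le2^{B\tau},\qquad\Gamma\ge2^{-B\tau}.\tag{3.1}$$

The last three counters $T,T',T''$ start at $\tau_0,0,0$. Each machine instruction is executed in a quiet group, which also adds 1 to $T$. On a signal, with $T$ equal to the current group number τ, the program performs three loops. Put $B'=B(B+2)+1$.

1. Transfer $T$ to $T'$ one unit at a time, spending $B$ quiet groups on each unit.
2. Transfer $T'$ to $T''$, spending on each unit one quiet group that contains a marked instruction.
3. Empty $T''$, spending $B'$ loud groups on each unit and adding $B+B'+2$ to $T$ for each unit.

Each loop ends with one more quiet group, which detects zero. The last of these adds 3 to $T$. Then $T=(B+B'+2)\tau+3$ is again the group number, and the simulation resumes. No other instructions are marked.

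By (3.1), $H\le1$ after loop 1, and this remains true at the start of each group of loop 2. This proves (ii).

In loop 3 we have $\mu\ge\tau$, and the group number is at most $(B+B'+5)\tau$. Hence $H\le2^{B(B+B'+5)\mu}$ at the group boundaries of that loop. The same bound holds initially and is preserved by quiet groups. The counters have bounded increments, so (i) follows for large $C_0$.

Loop 3 begins at group $(B+2)\tau+2$, so its loud groups raise Γ to at least $2^{\tau-2B}$. During this loop $\mu_j\ge j/C_0$, if $C_0$ is large. This proves (iv). If there are finitely many signals, all groups are eventually quiet and unmarked, which gives (iii). ∎

### The residuals

Put $z_l=(1+E^{2l})^{-1}$ for $0\le l\le\nu$. To instruction $q$ we attach the following points of a $(\xi,z)$ plane, called *stations*:

- the *test station* $(2q,0)$;
- the *update stations* $(2q+1,z_{b\nu})$, for $b=0,1$;
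- the *barriers* $(2q+1,z_l)$, for $0<l<\nu$.

An update station of a marked instruction is called marked. For each station $S$ choose a polynomial $\ell_S(\xi,z)$, with rational coefficients, equal to 1 at $S$ and to 0 at the other stations.

The constants are chosen in the following order. Let $C_1\ge6C_0$ be an integer with $\theta_1^{C_1}\le\min(D,1/C_0)$, and let $C_2=3(1+\max_S\deg\ell_S)$. Put

$$a=13C_1C_2,\qquad L=a+5,\qquad K=C_2k,\qquad M=C_1K .$$

Here $k$ is an integer so large that $M\ge L$ and that there is a rational $\rho\in(0,1)$ with

$$\theta_0\le\rho^{K+L}<\rho^K\le\theta_1 .\tag{3.2}$$

This is possible because $L$ does not depend on $k$. Note that

$$ak=13M,\qquad\rho^M\le\min(D,1/C_0).\tag{3.3}$$

The variables are $x=(X,t,s,y,g,w)\in\mathbb R^5\times\mathbb R^8$. For $X,t>0$ define

$$\varepsilon=X^{2M}t,\qquad u=(\xi,z,G,c)=(s,y,g,w)/t,\qquad \hat\gamma=\varepsilon^{K+L}G .$$

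Then $(X,\varepsilon,u)$ are coordinates on this region. Along the run, $\varepsilon^K$ will be the size of $f$, and $\hat\gamma$ will be a stored estimate of γ.

For each test or update station $S$ we define an *ideal step* $x\mapsto x^+$. In all cases

$$\varepsilon^+=\rho\varepsilon,\qquad z^+=0,\qquad X^+=RX,$$

where $R=1/\rho$ if $S$ is marked and $R=1$ otherwise. Thus $t^+=\kappa t$, with $\kappa=\rho R^{-2M}$. At the test station of $q$ put

$$\xi^+=2q+1,\qquad c^+=c,\qquad \hat\gamma^+=\hat\gamma .$$

At its update station with outcome $b$, put $l=b\nu$ and

$$\xi^+=2q^+(q,b),\qquad c^+=c+v(q,b),\qquad\hat\gamma^+=\lambda_b\hat\gamma\Big(1-\frac{z-z_l}{2z_l(1-z_l)}\Big).\tag{3.4}$$

The last factor will correct the error in $\hat\gamma$. These rules determine $G^+$. The ratio $G^+/G$ is constant at a test station and affine in $z$ at an update station.

Fix such a station $S$. Let $\bar h=x^+-x$, and write $\partial\phi=d\phi(\bar h)$ for differentiation along this vector field. Direct calculation gives

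$$\partial X=(R-1)X,\qquad\partial\varepsilon=\eta\varepsilon,\qquad\partial u=\kappa(u^+-u),\tag{3.5}$$

where $\eta=2M(R-1)+\kappa-1$. Let $\xi_S$ be the first coordinate of $S$, and put $\zeta=\xi-\xi_S$ and $\Delta=\xi^+-\xi_S$. Then Δ is odd, hence nonzero, and $\partial\zeta=\kappa(\Delta-\zeta)$.

For a function φ independent of ξ, define

$$[\phi]=\sum_{m=0}^k\zeta^m\phi_m,\qquad\phi_0=\phi,\qquad\phi_{m+1}=-\frac{(1+\partial-m\kappa)\phi_m}{(m+1)\kappa\Delta}.$$

We have

$$(1+\partial)(\zeta^m\phi_m)=\zeta^m(1+\partial-m\kappa)\phi_m+m\kappa\Delta\,\zeta^{m-1}\phi_m .$$

The sum over $m$ telescopes, giving

$$[\phi]+d[\phi](\bar h)=\zeta^k(1+\partial-k\kappa)\phi_k .\tag{3.6}$$

Thus, near $S$, the ideal step almost solves the linearised equation $[\phi]=0$.

Put $\Lambda=4/\theta_0$. Let $V=1$ at marked stations and $V=X^{-M}$ at all others. For a test or update station, the block $f^S$ has the entries

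$$[\varepsilon^K],\quad[\varepsilon^{K+1}],\quad[\varepsilon^{K+1}X],\quad[\varepsilon^{K+1}VG],\quad[\varepsilon^{K+1}c],$$

the last taken componentwise. It also has

- at a test station, the entry $\hat\gamma\,t(z-\zeta)$;
- at an update station, the entry $[\varepsilon^{K+1}z]$;
- at an update station with $b=0$, the further entry $[\Lambda\varepsilon^Kc^{(q)}]$.

At a barrier, $f^S$ has the single entry $\Lambda\varepsilon^K$.

By (3.5) and induction on $m$, the bracketed entries have the forms

$$\begin{gathered}
[\varepsilon^d]=\varepsilon^dP_d(\xi),\qquad[\varepsilon^dX]=\varepsilon^dXP(\xi),\qquad[\varepsilon^dz]=\varepsilon^dzP(\xi),\\
[\varepsilon^dc]=\varepsilon^d\big(P(\xi)c+Q(\xi)\big),\qquad[\varepsilon^dVG]=\varepsilon^dVG\,P(\xi,z).
\end{gathered}\tag{3.7}$$

Here $P_d$, $P$ and $Q$ denote polynomials, varying from entry to entry, with $P_d=P=1$ and $Q=0$ when $\xi=\xi_S$. At a test station none of the bracketed entries depends on $z$. Also

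$$P_d'(\xi_S)=-(1+d\eta)/(\kappa\Delta).\tag{3.8}$$

Every entry has degree at most $2k+1$ in $u$.

Finally, let Θ be the polynomial with $\Theta(0)=0$, $\Theta(1)=1$ and $\Theta'(\tau)$ proportional to $\tau^k(1-\tau)^k$. Define $f$ by stacking the blocks

$$\Theta(\ell_S(\xi,z))\,f^S\tag{3.9}$$

over all stations. There are more than 13 entries. Each is a rational linear combination of terms $X^m\varepsilon^du^\alpha$ with $d\ge K\ge|\alpha|$ and $m\ge-2M$. Such a term equals $X^{m+2Md}\,t^{d-|\alpha|}(tu)^\alpha$. Therefore $f$ is a polynomial in $x$ with rational coefficients.

### One step

Fix $C\ge1$. Let δ be the distance from $(\xi,z)$ to a station $S$. Call a point $x$ with $t>0$ *admissible at $S$* if

$$\delta\le\varepsilon^a,\quad1\le X\le C\varepsilon^{-1/2},\quad\|c\|\le C\varepsilon^{-1/2},\quad VG\le C,\quad\hat\gamma\ge\varepsilon^M/C .\tag{3.10}$$

The estimates below hold as $\varepsilon\to0$, with constants depending only on $C$ and on the fixed construction.

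LEMMA 3.2. *Let $x$ be admissible at a station $S$ of instruction $q$.*

(i) *Up to an error $O(\varepsilon)$, the ratio $F(x)/\varepsilon^{2K}$ equals $\Lambda^2$ at a barrier, $1+\Lambda^2(c^{(q)})^2$ at the update station with $b=0$, and 1 at the other stations.*

*Suppose further that $S$ is not a barrier and that $1/C\le\gamma/\hat\gamma\le C$. Let primes denote values at $x'=x+h(\gamma)$. Then*

(ii) *the ratios $X'/X^+$, $\varepsilon'/\varepsilon^+$, $G'/G^+$ are $1+O(\varepsilon^{a+3})$, and the differences $\xi'-\xi^+$, $c'-c^+$ are $O(\varepsilon^{a+3})$;*

(iii) *at an update station $z'=O(\varepsilon^{a+3})$, while at a test station*

$$z'=(1+\gamma^2/\hat\gamma^2)^{-1}+O(\delta+\varepsilon^{a+3}).$$

PROOF. *Removal of the other blocks.* Put $N=\varepsilon^{-M}$. By (3.10), the quantities $G$, $1/G$ and $1/\hat\gamma$ are $O(N)$, and $1/t=O(N^2)$. By (3.7) and the formulas for the unbracketed entries, every block is $O(N)$ at $x$ and has Jacobian $O(N^3)$.

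Let $\tilde f$ be $f^S$ padded with zeros, and let $\tilde A$ be its Jacobian. The multiplier in (3.9) is $1+O(\delta^{k+1})$ for $S$ and $O(\delta^{k+1})$ for the other stations. Its gradient is $O(\delta^k/t)$ in each case. Since $\delta^k\le N^{-13}$ by (3.3),

$$f-\tilde f=O(N^{-12}),\qquad A-\tilde A=O(N^{-10}).\tag{3.11}$$

The bracketed entries of $f^S$ with factor $\varepsilon^{K+1}$ are $O(\varepsilon^{K+1/2})$, and so is $\hat\gamma t(z-\zeta)$. With (3.7) and (3.11), this proves (i).

Let $\tilde h$ be the correction for $\tilde f$. Since $\tilde f=O(1)$, we have $\tilde h=O(N)$. Subtracting the two sets of normal equations gives

$$(A^TA+\gamma^2I)(h-\tilde h)=(\tilde A^T\tilde f-A^Tf)+(\tilde A^T\tilde A-A^TA)\tilde h=O(N^{-6}).$$

Hence $h-\tilde h=O(N^{-4})$. It suffices to prove (ii) and (iii) for $\tilde h$. Indeed, once they hold, a further displacement $O(N^{-4})$ changes $\xi',z',c'$ and the logarithms of $X',\varepsilon',G'$ by $O(N^{-1})=O(\varepsilon^L)$.

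*Comparison with the ideal step.* If $S$ is marked, then $\|\bar h\|=O(X)$. Otherwise

$$\|\bar h\|=O\big(t(1+\|c\|+G)\big)=O(X^{-M}).$$

In both cases $\gamma\|\bar h\|=O(\omega)$, where

$$\omega=\hat\gamma V\varepsilon^{-1/2}=\varepsilon^{K+L-1/2}\,VG .$$

Note that $1/\omega=O(N^2)$. By (3.6), the entries of $\tilde f+\tilde A\bar h$ that come from brackets are $O(N^{-13})$. The remaining entry at a test station is $O(\hat\gamma t)$. All are $O(\omega)$. Because $\tilde h$ minimises (1.1) for $\tilde f$, we obtain

$$\|\tilde f+\tilde A\tilde h\|+\gamma\|\tilde h\|=O(\omega),\qquad\tilde A(\tilde h-\bar h)=O(\omega).\tag{3.12}$$

*Recovery of the coordinates.* In this paragraph differentials are evaluated on $\tilde h-\bar h$. The first two entries of $f^S$ give

$$mP_m\,\frac{d\varepsilon}{\varepsilon}+P_m'\,d\xi=O(\omega\varepsilon^{-m})=O(\varepsilon^{L-3/2}),\qquad m=K,\ K+1 .$$

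By (3.8), the determinant of this system at $\xi_S$ is $1/(\kappa\Delta)\ne0$. Thus $d\varepsilon/\varepsilon$ and $d\xi$ are $O(\varepsilon^{L-3/2})$. The other entries in (3.7) give the same bound, in turn, for $dX/X$, for $dz$ at an update station, and for $dG/G$. For the last of these we use the factor $VG$ in ω. They also give $dc=O(\varepsilon^{L-2})=O(\varepsilon^{a+3})$.

Now $dt/t=d\varepsilon/\varepsilon-2M\,dX/X$, so that $t'/t=\kappa+O(\varepsilon^{a+3})$. Moreover

$$u'=u+\frac{t}{t'}\,du(\tilde h)$$

holds exactly. Together with (3.5), these facts prove (ii) and the first part of (iii).

*The test station.* The only entry of $f^S$ that depends on $y$ is $\hat\gamma Y$, where

$$Y=t(z-\zeta)=y-s+2qt$$

is linear in $x$. The normal equation for $y$ is therefore

$$\hat\gamma^2\Big(Y(x')+Y(x)\frac{d\hat\gamma(\tilde h)}{\hat\gamma}\Big)+\gamma^2(t'z'-tz)=0 .$$

Here $Y(x)$ and $tz$ are $O(t\delta)$, and $d\hat\gamma(\tilde h)/\hat\gamma=O(1)$. By (ii), $Y(x')=t'(z'-1+O(\varepsilon^{a+3}))$. Division by $\hat\gamma^2t'$ completes the proof. ∎

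### The run

PROOF OF THEOREM 2.2. Choose $\eta_0\in(0,\frac12)$ with

$$\theta_1^2(1+\Lambda^2\eta_0^2)<1-2\sigma .\tag{3.13}$$

Apply Lemma 3.1 with $\tau_0=e+\tau_*$, where $\tau_*$ is a large integer independent of $e$. We claim that after $2(j-j_0)$ iterations the first trial value of γ is $\Gamma_j$, and the iterate satisfies

$$\|(\xi,z)-(2q_j,0)\|<\varepsilon^{a+2},\qquad|\Gamma_j/\hat\gamma-1|<\varepsilon^{a+1},\tag{3.14}$$

$$|\log(X\rho^{\mu_j})|+|\log(\varepsilon\rho^{-2j})|+\|c-c_j\|<\eta_0 .\tag{3.15}$$

Define $U_e$ by these inequalities at $j=j_0$, with $\eta_0/2$ in place of $\eta_0$. Let $x^e$ be the point at which all their left sides vanish. It is rational and computable from $e$.

We first check admissibility. By (3.2), (3.3) and Lemma 3.1, the inequalities (3.14) and (3.15) imply

$$X=O(\rho^{-j})=O(\varepsilon^{-1/2}),\qquad\|c\|=O(j),\qquad G=O(H_j)=O(X^M).$$

They also give $X\ge1$ when $\tau_*$ is large, and $G=O(1)$ when $q_j$ is marked. Finally, $\Gamma_j\ge D^{2j}\ge\rho^{2Mj}$. Thus one constant $C$, independent of $e,\tau_*$ and $j$, serves for the size conditions in (3.10) at every station of $q_j$. Enlarge $C$ so that it also serves after ε has been multiplied by ρ, after small relative errors, and for all trial values between $D\Gamma_j$ and $E^\nu\Gamma_j$. The constants in Lemma 3.2 are now fixed, and we can make ε uniformly small by increasing $\tau_*$.

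*The first iteration.* Assume the claim up to time $j$, and put $\vartheta=\Gamma_j/\hat\gamma$. For $0\le l\le\nu$, Lemma 3.2 shows that the trial value $E^l\Gamma_j$ gives

$$z'=\frac1{1+E^{2l}\vartheta^2}+O(\varepsilon^{a+2})=z_l-2z_l(1-z_l)(\vartheta-1)+O(\varepsilon^{a+2}).\tag{3.16}$$

The trial point is therefore admissible at $(2q_j+1,z_l)$. The correction is nonzero, so $0<\Pi\le F$. Hence a trial is accepted if $F(x')\le(1-2\sigma)F(x)$, and rejected if $F(x')>F(x)$.

If $b_j=0$, the inspected component of $c'$ has modulus at most $\eta_0+o(1)$. By Lemma 3.2(i), (3.2) and (3.13), the first trial is accepted.

If $b_j=1$, that component has modulus at least $\frac12$. For $l<\nu$ we then have

$$F(x')/F(x)\ge\tfrac14\Lambda^2\theta_0^2-o(1)>1,$$

so these trials are rejected. For $l=\nu$ the ratio is at most $\theta_1^2+o(1)$, and the trial is accepted.

In both cases the run reaches the update station with outcome $b_j$. The next trial value is $D\Gamma_j$ if $b_j=0$, and $E^\nu\Gamma_j$ if $b_j=1$.

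*The second iteration.* By Lemma 3.2, the first trial lands within $O(\varepsilon^{a+3})$ of the test station of $q_{j+1}$, and is admissible there. It multiplies $F$ by at most $\theta_1^2+o(1)$, so it is accepted. The next trial value is $\lambda_{b_j}\Gamma_j=\Gamma_{j+1}$.

By (3.16), the last factor in (3.4) is $\vartheta+O(\varepsilon^{a+2})$. The new value of $\hat\gamma$ is therefore $\Gamma_{j+1}(1+O(\varepsilon^{a+2}))$. This gives (3.14) at time $j+1$.

The two iterations increase the left side of (3.15) by $O(\varepsilon^{a+3})=O(\rho^{2j})$. For large $\tau_*$ these increases sum to less than $\eta_0/2$. The claim follows by induction. It also shows that $\{\gamma_i\}$ depends only on the outcomes $b_j$.

*The two cases.* If $W_e$ is finite, then $\mu_j$ is eventually constant. The remaining changes in $\log X$ are summable, so $X$ converges. Also $t\to0$ geometrically and $\|u\|=O(j)$, so all other components of $x$ tend to zero. Lemma 3.2(i) gives $F\to0$, and $\Gamma_j\le H_j\to0$ gives $\gamma_i\to0$. This proves (i).

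If $W_e$ is infinite, Lemma 3.1(iv) shows that $X\to\infty$ and that $\gamma_i$ is unbounded. At a test station, (3.12) gives

$$\|\tilde A\tilde h\|\ge\tfrac12\varepsilon^K,\qquad\|\tilde h\|=O(\varepsilon^{-1/2}X^{-M}).$$

Apply (2.1) to $\tilde f$ and use (3.11). For some constant $C'>0$ this yields

$$\|\nabla F\|\ge C'\varepsilon^{2K+1/2}X^M-o(1).$$

When $\mu_j\ge j/C_0$, the choice $C_1\ge6C_0$ makes $X^M$ at least a constant multiple of $\varepsilon^{-3K}$. This happens infinitely often, so the gradients are unbounded and (ii) is proved. ∎

## 4. Implementation notes

*Note (i)*

For quadratic residuals, Lemma 2.1 supplies a value of GMAX that is never exceeded. For the problem of Theorem 2.2, Corollary 2.1(ii) shows that any value computed from the starting point is exceeded on some run that converges to a global minimiser. The exit on GMAX remains a useful safeguard, but it does not establish that the exception has occurred.

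*Note (ii)*

A more elaborate monitor cannot close the gap. Suppose a procedure examines the polynomial and the run so far, and may revise its verdict finitely often. If its final verdict on boundedness were always right, an oracle for the halting problem would decide boundedness, contrary to Corollary 2.1(i).

*Note (iii)*

Osborne's other exit is taken when $\|f\|-\|r\|<\text{TOL}$. For TOL > 0 it occurs within $1+\|f(x_1)\|/(\sigma\,\text{TOL})$ iterations, by inequality (2.6) of [11]. Termination of the practical algorithm is thus not in question. This exit does not separate the two cases of Theorem 2.2, because $F(x_i)\to0$ in both.

*Note (iv)*

The sets $U_e$ shrink as $e$ grows, and no claim is made for arithmetic of fixed precision. The degree of $f$ in Theorem 2.2 is large. Lemma 2.1 and Theorem 2.1 show that three is the least degree at which γ can be unbounded. Whether boundedness is already undecidable at that degree remains open.
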